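# Matching Worst-Case Bounds for Non-Adaptive Group Testing with Long-Memory Markov Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive Group Testing (GT) when the prior is a time-varying Markov chain with memory $\tau$. Suppose that, with high probability, at most $K$ of the $N$ items are defective and the defective set carries at most $H$ bits, where $K,\tau\to\infty$ and $H/(K\log\tau)\to\eta\in(0,\infty)$. For an explicit function $F$ and every $c<1$, we construct such priors on which every testing matrix and decoder need asymptotically at least $cF(\eta)K\log\tau$ tests. We also show that $(F(\eta)+o(1))K\log\tau$ tests give exact recovery for every such prior, provided that $N$ is polynomial in $\tau$ and $K$ is at most a small power of $\tau$, depending on $\eta$. The threshold always exceeds $H$, by a factor that is unbounded as $\eta\to0$. As a consequence, when $K\log K$ and $\log N$ are $o(H)$, the entropy bound is attainable for all priors of memory $\tau$ if and only if $K\log\tau=o(H)$.

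## I. Introduction

GT identifies the defective members of a population by testing pools, each of which is positive when it contains a defective item. It goes back to Dorfman [1] and is surveyed in [2]. In non-adaptive GT, all pools are fixed in advance. For a uniformly random defective set of size $N^\theta$, the optimal number of tests is known to first order [3], and for $\theta$ below about $0.41$ it equals the entropy.

Correlation lowers the entropy, and several works try to turn this into fewer tests. Portnoy, Solomon and Cohen [4] model the population by a time-varying Markov chain of order $\tau$ and give a two-stage decoder based on the List Viterbi Algorithm. They analyze Maximum A Posteriori (MAP) decoding for Bernoulli matrices and $K=O(1)$. Their converse is the entropy bound of Li et al. [5], and they leave the design of matrices that use the prior as an open direction. For a stationary first-order chain with $\Theta(\log N)$ defectives, Ravi and Shomorony [6] come within a factor $1/\ln2$ of the entropy by pooling whole blocks.

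Other works assume only that the defective set lies in a known family $E$ of $K$-sets. For zero error, $O(K\log|E|)$ non-adaptive tests suffice, which is tight up to about a factor $\log K$ in the worst case [7]. Adaptively, $(1+o(1))\log|E|$ tests suffice when $K=o(\log|E|)$ [8]. The closest work to ours is that of Lau, Scarlett and Sun [9]. For approximate recovery, they bound the number of Bernoulli tests in terms of $|E|$, and leave a gap to their counting converse. None of these results describes how the memory of the prior affects the number of tests.

In this work, we determine how far any choice of matrix and decoder can go, in the worst case, on the priors of [4] with growing memory. Under the size conditions in Theorem 2, the answer is $F(\eta)K\log\tau$ tests. The excess over the entropy is of order
$$\frac{K\log\tau}{1+|\log\eta|},\qquad \eta=\lim\frac{H}{K\log\tau},$$
and we find its leading constant at both ends of the range. The converse holds for every matrix, and it shows that the entropy bound used in [4] can be too small by an arbitrarily large factor. The matching matrix depends on the prior.

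Section II defines the model. Section III gives the testing scheme and the results. Sections IV and V prove the converse and the sufficiency bound, and Section VI concludes.

## II. Problem Formulation

Logarithms are binary, and $h$ is the binary entropy function. Let $\mathbf U\in\{0,1\}^N$ be the population vector and $\mathcal K=\{i:U_i=1\}$ the defective set. As in [4], the prior has *memory $\tau$* if
$$P(\mathbf u)=\pi(u_1,\dots,u_\tau)\prod_{i=\tau+1}^N\Phi_i[u_i\mid u_{i-\tau},\dots,u_{i-1}] \tag{1}$$
for some initial law $\pi$ and kernels $\Phi_i$. We may append items that are never defective, so we assume $N\ge\tau$. A prior with memory $\tau$ also has every larger memory.

We consider sequences of problems and suppress the index. "W.h.p." means with probability tending to one. A *$(K,H)$-prior* is one for which, w.h.p.,
$$|\mathcal K|\le K\qquad\text{and}\qquad P(\mathcal K)\ge 2^{-H}. \tag{2}$$
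Thus $K$ is the design bound $K_{\max}$ of [4]. When $-\log P(\mathcal K)$ concentrates around its mean, $H$ can be taken to be the Shannon entropy, to first order.

A matrix $\mathbf X\in\{0,1\}^{T\times N}$ gives the outcomes $Y_j=\bigvee_{i\in\mathcal K}X_{j}(i)$, from which a decoder forms $\hat{\mathcal K}$. Both may depend on the prior. *Exact recovery* means $\hat{\mathcal K}=\mathcal K$ w.h.p. *Partial recovery* means $|\hat{\mathcal K}\triangle\mathcal K|=o(K)$ w.h.p.

Put $\Lambda=K\log\tau$ and $\varphi(x)=e^xh(e^{-x})$. Then $\varphi(0)=0$, and
$$\varphi'(x)=(\log e)\sum_{m\ge1}\frac{e^{-(m-1)x}}{m}$$
is positive and decreasing. Hence $\varphi$ is increasing, concave and subadditive, and $\varphi(x)/x$ is nonincreasing. Also $\varphi(\ln2)=2$, and $\varphi(x)\sim x\log(1/x)$ as $x\to0$. Define
$$G(\rho,\eta)=\inf_{u>0,\;v\ge0}\;e^{u+v}\max\left\{\frac{\rho}{\varphi(\rho u)},\;\frac{\eta}{\varphi(\rho u+v)}\right\},\qquad F(\eta)=\sup_{0<\rho\le\min\{1,\eta\}}G(\rho,\eta). \tag{3}$$

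## III. Main Results

### A. Pool-Testing Algorithm

*1) Testing matrix.* Cut the population into consecutive intervals of length $\tau$, the last possibly shorter. Color them cyclically with $\omega=\lceil\log^2N\rceil$ colors. Choose a color whose items form a set $D$ with
$$\mathbb E\big[|\mathcal K\cap D|\,\mathbb 1\{|\mathcal K|\le K\}\big]\le K/\omega. \tag{4}$$
The intervals of this color are *guards*. The maximal intervals outside $D$ are *blocks*, and each has at most $B=\omega\tau$ items. A set *occupies* a block if it meets it.

Let $q_b$ be the probability that $\mathcal K$ occupies block $b$, given that the adjacent guards contain no defective. Set $q_b=1$ if this condition has probability zero. The *weight* of $b$ is
$$w_b=\min\{\log(1/q_b),\,2\log N\},$$
and $w(S)$ is the total weight of the blocks that $S$ occupies.

Put $k_0=\lfloor K/\log N\rfloor$. We use two groups of independent random tests.

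- There are $\lceil 2e(k_0+1)\ln N\rceil$ *guard tests*. Each includes every item of $D$ independently with probability $1/(k_0+1)$.
- There are $T_1$ *main tests*. In each, every item outside $D$ tosses a coin with success probability $1-e^{-u/K}$, and every block $b$ tosses one with success probability $1-e^{-\lambda w_b/\Lambda}$. An item is included if its own coin or its block's coin succeeds.

The parameters $u,\lambda,T_1$ are chosen in Section V.

*2) Recovery process.*

- **Stage 1.** Declare an item of $D$ defective if it is in no negative guard test. Call the resulting set $\Gamma$, and let $P_\Gamma$ be the law of $\mathcal K\setminus D$ given $\mathcal K\cap D=\Gamma$.
- **Stage 2.** Among the sets $S$ that explain the main tests and have $P_\Gamma(S)\ge2^{-H}$, choose one minimizing $\ell(S)=|S|\log B+w(S)$. Output $\Gamma\cup S$.

Pooling at two levels appears in [6] and in community-aware GT [10], and testing probabilities that depend on the prior appear in [5].

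### B. Analytical Results

In both theorems, $K,\tau\to\infty$ and $H/\Lambda\to\eta\in(0,\infty)$.

**Theorem 1 (Converse).** *For every $c\in(0,1)$ there are $(K,H)$-priors with memory $\tau$, Shannon entropy at most $H$, and $N\le K\tau^{O(1)}$, with the following property. For any sequence $d=o(K)$, every matrix and decoder with $\Pr(|\hat{\mathcal K}\triangle\mathcal K|\le d)\ge1-\varepsilon$ satisfy*
$$T\ge\big((1-\varepsilon)c-o(1)\big)F(\eta)\,K\log\tau .$$
*The exponent in the bound on $N$ depends on $c$ and $\eta$.*

**Theorem 2 (Sufficiency).** *Assume $\log N=o(H)$ and $\log\log N=o(\log\tau)$, as is the case when $N\le\tau^{O(1)}$. For all $(K,H)$-priors with memory $\tau$,*
$$T=(F(\eta)+o(1))\,K\log\tau$$
*non-adaptive tests suffice for*

*(a) partial recovery, and*

*(b) exact recovery, if $K\le\tau^{\theta(\eta)}$, where $\theta(\eta)>0$ depends only on $\eta$.*

When $K\le\tau^{\theta(\eta)}$, the priors of Theorem 1 satisfy all assumptions of Theorem 2. Hence $F(\eta)K\log\tau$ is the worst-case threshold for both criteria, where the worst case ranges over priors and over polynomial population sizes. This includes regimes in which $K$ is a fixed small power of $N$. Part (b) also holds for the MAP decoder, which minimizes the error probability.

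**Proposition 1.** *For every $\eta>0$ we have $\eta<F(\eta)\le\eta+1$. Moreover,*
$$F(\eta)\sim\frac{e}{\log(1/\eta)}\quad(\eta\to0),\qquad F(\eta)-\eta\sim\frac{2}{\log\eta}\quad(\eta\to\infty).$$

The proof is in Appendix A.

**Corollary 1.** *Let $K\to\infty$ and $K\log K=o(H)$. Consider exact recovery for the class of $(K,H)$-priors with memory $\tau$ and $\log N=o(H)$.*

*(a) $(1+o(1))H$ tests suffice for the whole class if and only if $K\log\tau=o(H)$.*

*(b) $CH$ tests suffice for the whole class, for some constant $C$, if and only if $K\log\tau=O(H)$.*

*Proof.* Fix $\eta$ and let $\tau'=\lfloor2^{H/(\eta K)}\rfloor$. Then $\log K=o(\log\tau')$. Also $\log\log N\le\log K+\log(H/K)=o(\log\tau')$.

If $K\log\tau\le H/\eta$, the priors have memory $\tau'$, so $(F(\eta)/\eta+o(1))H$ tests suffice by Theorem 2. If $K\log\tau\ge H/\eta$ along a subsequence, the class contains the priors of Theorem 1 for $\tau'$. These need $(cF(\eta)/\eta-o(1))H$ tests, for any $c<1$.

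By Proposition 1, $F(\eta)/\eta$ always exceeds $1$, tends to $1$ as $\eta\to\infty$, and tends to infinity as $\eta\to0$. Both claims follow. ∎

### C. Discussion

Memory allows a prior to contain many defectives that carry almost no information. They still make tests positive, and the designer cannot leave them out if every item is sometimes one of them. In (3), $1-\rho$ is the fraction of such defectives. The other $\rho K$ defectives are mixed among them and carry $\rho\Lambda$ bits. The remaining $(\eta-\rho)\Lambda$ bits say which parts of the population are affected.

For $\eta\le1$, the choice $\rho=\eta$ gives
$$G(\eta,\eta)=\inf_{u>0}\frac{\eta\, e^{(1-\eta)u}}{h(e^{-\eta u})}.$$
This is the coefficient in the Bernoulli achievability bound of [9, Cor. II.3] in the limit of small distortion. Here it is part of a converse for all matrices. For example, at $\eta=1/4$ the worst case needs at least $H/\max_p(1-p)^3h(p)$ tests to first order, which exceeds $2.6H$.

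**Remark 1.** The priors of Theorem 1 have a hidden-state trellis with only $\tau^{1+o(1)}$ states per item, rather than $2^\tau$. The converse therefore applies to priors with small trellises as well. Theorem 2 is proved only for priors of the form (1).

**Remark 2.** Some restriction on $K$ is needed in Theorem 2(b). Independent defectives have every memory, and when $K$ is a power of $N$ they already need order $K\log K$ tests for exact recovery [3], [11].

## IV. Converse Bound for All Testing Matrices

### A. Definitions and notations

We need a short list of sets that meets every pool about as often as a random set does. This is the usual random construction of a disperser [12].

**Lemma 1.** *Let $\tau\ge3$, let $r\ge0$ be an integer, let $\xi\in(0,1)$, and put $M=\lceil4\xi^{-2}\tau\ln\tau\rceil$. There are sets $C_1,\dots,C_M\subseteq[\tau]$ of size at most $r$ such that, for every $V\subseteq[\tau]$, the fraction of them disjoint from $V$ is at most $\xi+(1-\xi)e^{-r|V|/\tau}$.*

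*Proof.* The cases $r=0$ and $V=\emptyset$ are trivial. Form each set from $r$ independent uniform points. It meets $V$ with probability
$$p_V\ge\max\{1-e^{-r|V|/\tau},\,|V|/\tau\}.$$
By the Chernoff bound, fewer than $(1-\xi)Mp_V$ sets meet $V$ with probability at most $e^{-\xi^2Mp_V/2}\le\tau^{-2|V|}$. The sum of these bounds over nonempty $V$ is at most $\sum_{s\ge1}\tau^{-s}<1$. ∎

Put $\gamma=\sqrt c$, and fix $\rho\in(0,\min\{1,\eta\}]$ with $G(\rho,\eta)\ge\gamma F(\eta)$. Let
$$k=\lceil\min\{\sqrt K,\log\tau\}\rceil,\qquad m=\lfloor\gamma K/k\rfloor,\qquad r=\lfloor(1-\rho)k\rfloor .$$
Apply Lemma 1 with $\xi=1/\log\tau$, so that $M=\tau^{1+o(1)}$. The population has two independent parts.

- The *head* consists of $m$ independent segments of length $\tau$. Segment $s$ draws $J_s$ uniformly from $[M]$, and its copy of $C_{J_s}$, called the *core*, is defective. Each of its other items is defective independently with probability $p=\rho k/\tau$.
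- The *tail* has $\lceil(1-\gamma)K/(2q)\rceil$ items, each defective independently with probability $q=\tau^{-\beta}$, where $\beta=2\gamma(\eta-\rho)/(1-\gamma)$. It is omitted if $\rho=\eta$.

The segments are independent and have length $\tau$, so this prior has memory $\tau$. Also $N\le K\tau^{O(1)}$. Given $J_s$, the items of segment $s$ are independent, which gives the trellis of Remark 1.

Let $J=(J_1,\dots,J_m)$. Let $Z_1$ be the set of head defectives outside the cores, and $Z_2$ the set of tail defectives. By binomial concentration, w.h.p. $|Z_1|=(\gamma\rho+o(1))K$, and $|Z_2|=((1-\gamma)/2+o(1))K$ if the tail is present. Since $\log(1/p)\sim\log\tau$, w.h.p.
$$-\log P(Z_1\mid J)=(\gamma\rho+o(1))\Lambda,\qquad -\log P(Z_2)=(\gamma(\eta-\rho)+o(1))\Lambda. \tag{5}$$
The same estimates hold in expectation.

The index $J$ carries only $m\log M=o(\Lambda)$ bits, because $k\to\infty$. Hence the Shannon entropy is at most $(\gamma\eta+o(1))\Lambda<H$, and the same bound holds w.h.p. for $-\log P(\mathcal K)$. Finally, $|\mathcal K|\le((1+\gamma)/2+o(1))K$ w.h.p. So (2) holds.

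### B. Entropy of the outcomes

As in the converse of [13], we reveal part of the defective set to the decoder. We write $\mathsf H$ for Shannon entropy.

**Lemma 2.** *For every test $j$ there are $u_j,v_j\ge0$ such that, uniformly over all possible pools,*
$$\mathsf H(Y_j\mid J)\le e^{-u_j-v_j}\varphi(\rho u_j+v_j)+o(1),\qquad \mathsf H(Y_j\mid J,Z_2)\le e^{-u_j-v_j}\varphi(\rho u_j)+o(1).$$

*Proof.* Let the pool contain $n'$ head items and $n''$ tail items. Define $u_j,v_j$ by $e^{-\rho u_j}=(1-p)^{n'}$ and $e^{-v_j}=(1-q)^{n''}$, with $v_j=0$ if there is no tail. Let $\alpha$ be the probability that all cores miss the pool.

For $x,y\in[0,1]$,
$$(\xi+(1-\xi)x)(\xi+(1-\xi)y)\le\xi+(1-\xi)xy,$$
since the difference is $\xi(1-\xi)(1-x)(1-y)$. Multiplying the bounds of Lemma 1 over the segments therefore gives $\alpha\le\xi+e^{-rn'/\tau}$.

Now $rn'/\tau=(1-\rho+o(1))u_j$, where the $o(1)$ does not depend on the pool. Hence $\alpha\le e^{-(1-\rho)u_j}+o(1)$ uniformly. For $\rho=1$ this bound is trivial.

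If a core meets the pool, the outcome is determined by $J$. Otherwise the test is negative with probability $e^{-\rho u_j-v_j}$. Thus
$$\mathsf H(Y_j\mid J)=\alpha\,h(e^{-\rho u_j-v_j}),\qquad \mathsf H(Y_j\mid J,Z_2)=\alpha\,e^{-v_j}h(e^{-\rho u_j}),$$
and the claim follows from $h(e^{-x})=e^{-x}\varphi(x)$. ∎

**Lemma 3.** *If $\Pr(|\hat{\mathcal K}\triangle\mathcal K|\le d)\ge1-\varepsilon$ with $d=o(K)$, then*
$$\mathsf H(Y\mid J)\ge((1-\varepsilon)\gamma-o(1))\eta\Lambda,\qquad \mathsf H(Y\mid J,Z_2)\ge((1-\varepsilon)\gamma-o(1))\rho\Lambda .$$

*Proof.* Let $\Theta$ be $J$ or $(J,Z_2)$. By (5), w.h.p. $P(\mathcal K\mid\Theta)\le2^{-R}$, where $R=(\gamma\eta-o(1))\Lambda$ in the first case and $R=(\gamma\rho-o(1))\Lambda$ in the second.

Let $2^{R'}$ be the number of sets within distance $d$ of a given set. Since $N\le K\tau^{O(1)}$, the estimate $\sum_{i\le d}\binom Ni\le(eN/d)^d$ gives $R'=o(\Lambda)$.

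Given $\Theta$, call an outcome vector *likely* if its probability exceeds $2^{-(R-R'-K)}$. There are at most $2^{R-R'-K}$ likely vectors, so the decoder can succeed with a likely vector on at most $2^{R-K}$ defective sets. Those with $P(\mathcal K\mid\Theta)\le2^{-R}$ have total probability at most $2^{-K}$.

Hence $-\log P(Y\mid\Theta)\ge R-R'-K$ with probability at least $1-\varepsilon-o(1)$. Taking expectations proves the claim. ∎

### C. Proof of Theorem 1

We may assume $T=O(\Lambda)$, as otherwise there is nothing to prove. Put $\kappa=(1-\varepsilon)\gamma-o(1)$, which we may assume is positive. Lemmas 2 and 3 and subadditivity of entropy give
$$\sum_je^{-u_j-v_j}\varphi(\rho u_j)\ge\kappa\rho\Lambda,\qquad\sum_je^{-u_j-v_j}\varphi(\rho u_j+v_j)\ge\kappa\eta\Lambda. \tag{6}$$

We now show that mixing different kinds of pools does not help. Let $W=\sum_je^{-u_j-v_j}$, and let $\bar u,\bar v$ be the averages of $u_j,v_j$ under the probability weights $e^{-u_j-v_j}/W$. Under these weights the average of $e^{u_j+v_j}$ is $T/W$. Jensen's inequality therefore gives $W\le Te^{-\bar u-\bar v}$. By concavity of $\varphi$, (6) implies
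$$Te^{-\bar u-\bar v}\varphi(\rho\bar u)\ge\kappa\rho\Lambda,\qquad Te^{-\bar u-\bar v}\varphi(\rho\bar u+\bar v)\ge\kappa\eta\Lambda .$$
By (3), $T\ge\kappa G(\rho,\eta)\Lambda\ge\kappa\gamma F(\eta)\Lambda$. Since $\gamma^2=c$, this is the claimed bound. ∎

## V. Sufficiency Bound for Priors with Memory $\tau$

### A. Definitions and notations

By (4) and Markov's inequality, $|\mathcal K\cap D|\le k_0$ w.h.p. In that case, a given non-defective item of $D$ is cleared by a given guard test with probability at least $1/(e(k_0+1))$. Stage 1 then fails with probability at most $1/N$. It uses $O(K+\log N)=o(\Lambda)$ tests.

From now on, $\Gamma=\mathcal K\cap D$ has at most $k_0$ items, and $S=\mathcal K\setminus D$. By (2), w.h.p. $|S|\le K$ and $P_\Gamma(S)\ge2^{-H}$. The assumption on $\log\log N$ gives $\log B\sim\log\tau$.

**Lemma 4.** *For every collection $\mathcal B$ of blocks,*
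$$P_\Gamma(\text{all blocks of }\mathcal B\text{ are occupied})\le2^{4K-\sum_{b\in\mathcal B}w_b}. \tag{7}$$
*The constant $H_0=\sum_bq_bw_b$ satisfies $H_0\le H+o(\Lambda)$, and $w(S)=H_0+o(\Lambda)$ w.h.p. Eventually, $\sum_b2^{-w_b}\le2K+1$.*

*Proof.* Each factor in (1) involves at most $\tau+1$ consecutive items. A factor that involves a block therefore involves only that block and its adjacent guards. So the blocks are independent given $\Gamma$, and the law of each depends only on its adjacent guards.

Call a block *regular* if these guards miss $\Gamma$. A regular block is occupied with probability $q_b\le2^{-w_b}$. At most $2k_0$ blocks are irregular, and their total weight is at most $4k_0\log N\le4K$. This proves (7). In particular, $w(S)\le H+4K$ w.h.p.

Given $\Gamma$, the contribution of the regular blocks to $w(S)$ is a sum of independent terms. Its mean is in $[H_0-2k_0,H_0]$, because $q_bw_b\le1$. Its variance is at most $2H_0\log N=o(H_0\Lambda)$. Chebyshev's inequality gives $w(S)=H_0+o(H_0+\Lambda)$ w.h.p. Together with $w(S)\le H+4K$, this proves both claims about $H_0$.

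Finally, put $Q=\sum_bq_b$. The number of occupied regular blocks has conditional mean at least $Q-2k_0$ and conditional variance at most $Q$. It is at most $K$ w.h.p., and $k_0=o(K)$, so eventually $Q\le2K$. Since $2^{-w_b}\le q_b+N^{-2}$, the last claim follows. ∎

It is enough to treat subsequences along which $H_0/\Lambda$ has a limit $\eta_0\in[0,\eta]$. Put $\rho=\min\{1,\eta-\eta_0\}$, so that $\eta_0\le\eta-\rho$. The following lemma, proved in Appendix B, supplies the parameters.

**Lemma 5.** *For each $\eta>0$ there is $c_0>0$ with the following property. For every $\rho\in[0,\min\{1,\eta\}]$ and $t\in(F(\eta),F(\eta)+1]$, there are $u,\lambda>0$ such that $a=te^{-u-\lambda(\eta-\rho)}$ satisfies $au\ge c_0$ and*
$$a\,\varphi(\sigma u+\lambda\zeta)\ge\min\{\sigma,\rho\}+\zeta\qquad\text{for all }\sigma\in[0,1],\ \zeta\in[0,\eta-\rho]. \tag{8}$$

Fix such a $t$ and $\delta\in(0,1/4]$. Use these $u,\lambda$ and $T_1=\lceil(1+3\delta)t\Lambda\rceil$.

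For a set $S'$ of block items, let $\tilde S'$ consist of its items and the blocks that it occupies. A main test is positive on $S'$ exactly when some coin of $\tilde S'$ succeeds. For a set $A$ of items and blocks, let $i(A)$ be the number of its items and $w(A)$ the weight of its blocks. Put
$$\ell(A)=i(A)\log B+w(A),\qquad y(A)=u\,\frac{i(A)}K+\lambda\,\frac{w(A)}\Lambda .$$
All coins of $A$ fail with probability $e^{-y(A)}$. Eventually $\log\tau\le\log B\le2\log\tau$, so
$$\min\{u,\lambda\}\frac{\ell(A)}{2\Lambda}\le y(A)\le\max\{u,\lambda\}\frac{\ell(A)}{\Lambda}. \tag{9}$$

### B. Probability of Error

Fix $(\Gamma,S)$ satisfying the high-probability statements above. A *rival* is a set $S'\ne S$ with $P_\Gamma(S')\ge2^{-H}$ and $\ell(S')\le\ell(S)$. Stage 2 can err only if some rival explains the main tests. Following [13], we group rivals by what they miss. The *type* of $S'$ is $A=\tilde S\setminus\tilde S'$.

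A proper superset of $S$ has larger $\ell$, so every type has $i(A)\ge1$. Every block of $A$ contains an item of $A$. Thus there are at most $(2K)^i$ types with $i$ items, and at most $4^K$ types in all.

**Lemma 6.** *The number $\mathcal R(A)$ of rivals of type $A$ satisfies*
$$\log\mathcal R(A)\le w(A)+\min\{i(A)\log B,\;H-w(S)\}+O(K). \tag{10}$$
*If $K\le\tau$, then also $\mathcal R(A)\le e^72^{2\ell(A)}$.*

*Proof.* Each rival of type $A$ occupies all blocks of $\tilde S\setminus A$ and has probability at least $2^{-H}$. By (7), $\log\mathcal R(A)\le H-w(S)+w(A)+4K$.

Such a rival is also determined by $A'=\tilde S'\setminus\tilde S$, and $\ell(A')\le\ell(A)$. Each item of $A'$ lies in one of the at most $K$ blocks occupied by $S$, or in a block of $A'$. Each block of $A'$ contains at least one item of $A'$. For $0<s\le1$, summing over all such $A'$ gives
$$\sum_{A'}2^{-\ell(A')}s^{i(A')}\le\Big(1+\frac sB\Big)^{KB}\prod_b\Big(1+2^{-w_b}(e^s-1)\Big)\le e^{sK+2s(2K+1)}\le e^{7sK}.$$
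Taking $s=1$ gives $\mathcal R(A)\le e^{7K}2^{\ell(A)}$, which completes (10). For the last claim take $s=1/K$, and note that $K\le B$ implies $K^{-i(A')}\ge2^{-\ell(A')}$. ∎

Let $n_0$ be the number of negative main tests. Let $n_1(A)$ be the number in which a coin of $A$ succeeds and all coins of $\tilde S\setminus A$ fail. These are binomial, with means $\mu$ and $\mu(e^{y(A)}-1)$, where
$$\mu=T_1e^{-y(\tilde S)}\ge(1+3\delta-o(1))\,a\Lambda. \tag{11}$$
Here we used $y(\tilde S)\le u+\lambda(\eta-\rho)+o(1)$, from Lemma 4.

**Lemma 7.** *Condition on the coins of $\tilde S$. Suppose that $n_0$ and $n_1(A)$ are at least $\nu>0$ times their means. Then each rival of type $A$ explains the main tests with probability at most $2^{-\nu\mu\varphi(y(A))}$.*

*Proof.* The coins of $A'=\tilde S'\setminus\tilde S$ are independent of those of $\tilde S$. They must all fail in the $n_0$ negative tests, and at least one must succeed in each of the $n_1(A)$ tests. With $x=e^{-y(A')}$, this has probability
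$$x^{n_0}(1-x)^{n_1(A)}\le\Big[x(1-x)^{e^{y(A)}-1}\Big]^{\nu\mu}.$$
The bracket is largest at $x=e^{-y(A)}$, where it equals $2^{-\varphi(y(A))}$. ∎

### C. Proof of Theorem 2

Fix $\delta_0>0$. Call a type *large* if $\ell(A)\ge\delta_0\Lambda$, and *small* otherwise.

*Large types.* By (9) and (11), the means of $n_0$ and $n_1(A)$ are $\Omega(\Lambda)$. Each of these counts falls below $1-\delta$ times its mean with probability $e^{-\Omega(\Lambda)}$. Since $K=o(\Lambda)$, w.h.p. this happens for none of the at most $4^K$ large types.

We have $(1-\delta)(1+3\delta)>1+\delta$. Lemma 7 thus bounds the probability that a given rival explains the tests by $2^{-(1+\delta)a\Lambda\varphi(y(A))}$.

Put $\sigma=i(A)/K\le1$ and $\zeta=w(A)/\Lambda\le\eta-\rho+o(1)$. By (10), Lemma 4 and (8),
$$\log\mathcal R(A)\le\big(\zeta+\min\{\sigma,\rho\}+o(1)\big)\Lambda\le\big(a\varphi(y(A))+o(1)\big)\Lambda,$$
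uniformly in $A$. By (9), $y(A)$ is bounded away from zero. So the expected number of rivals of large type that explain the tests is at most $4^K2^{-\Omega(\Lambda)}=o(1)$.

A rival of small type has $i(A)<\delta_0K$. It also has $i(A')<\delta_0K$, because $\ell(A')\le\ell(A)$. Hence the output is w.h.p. within distance $2\delta_0K$ of $\mathcal K$. Letting $\delta_0,\delta\to0$ and $t\to F(\eta)$ slowly proves (a).

*Small types.* Put $\theta(\eta)=\min\{1,c_0/16\}$ and assume $K\le\tau^{\theta(\eta)}$. Since $\varphi(y)/y\to\infty$ as $y\to0$, we can choose $\delta_0$ so that
$$a\varphi(y)\ge\frac{16y}{\min\{u,\lambda\}}\qquad\text{for }0\le y\le\max\{u,\lambda\}\,\delta_0. \tag{12}$$

For a type with $i$ items, (11) shows that the mean of $n_1(A)$ is at least $a\Lambda ui/K\ge c_0i\log\tau$. By the Chernoff bound, the probability that some $n_1(A)$ is below half its mean is at most
$$\sum_{i\ge1}(2K)^ie^{-c_0i(\log\tau)/8}\le\sum_{i\ge1}\big(2e^{-c_0(\log\tau)/16}\big)^i=o(1).$$
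Also $n_0\ge\mu/2$ w.h.p.

Apply Lemma 7 with $\nu=1/2$, together with (9), (11) and (12). Each rival of small type $A$ explains the tests with probability at most $2^{-4\ell(A)}$. By Lemma 6, the expected number of such rivals is at most
$$\sum_Ae^72^{-2\ell(A)}\le e^7\sum_{i\ge1}(2K/B^2)^i=o(1).$$

So w.h.p. no rival explains the main tests, and the output is $\mathcal K$. Letting $\delta\to0$ and $t\to F(\eta)$ slowly proves (b). In both parts, averaging over the random tests gives a fixed matrix with the same guarantee. ∎

## VI. Conclusions and Future Work

For priors with growing memory $\tau$, and under the size conditions of Theorem 2, the worst-case number of non-adaptive tests is $F(\eta)K\log\tau$ to first order. No testing matrix or decoder can improve on this for the whole class, and no larger converse can hold in terms of $K$, $H$ and $\tau$ alone.

Three questions remain. Our second decoding stage is an exhaustive search, and we do not know whether a decoder as efficient as that of [4] can reach the threshold. We have not determined the worst case for a prescribed value of $\log N/\log\tau$. We also do not know the sharp threshold for general hidden-state trellises, where Remark 1 gives only a lower bound.

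## Appendix A: Proof of Proposition 1

Call the expression minimized in (3) the *cost* of $(u,v)$.

*General bounds.* Put $t=\eta+1-\rho$, $u=(\ln2)/t$ and $v=(\eta-\rho)u$. Then $u+v=\ln2$. Concavity gives $\varphi(x)\ge2x/\ln2$ on $[0,\ln2]$, so the cost is at most $t$. Hence $F(\eta)\le\eta+1$.

Now let $(u,v)$ have cost $t\le\eta+2$, and put $y=\rho u+v$. Then
$$t\,h(e^{-y})\ge\eta e^{(1-\rho)u},\qquad\varphi(\rho u)\ge\frac{\rho e^{y}}{\eta+2}. \tag{13}$$
For fixed $\rho<1$, the second inequality bounds $u$ away from zero. The first then gives $G(\rho,\eta)>\eta$.

*Small $\eta$.* For any $\rho\le\eta$, take $u=1$ and $v=\eta-\rho$. The cost is at most $e^{1+\eta}\eta/\varphi(\eta)\sim e/\log(1/\eta)$.

In the other direction, $G(\eta,\eta)=\inf_ue^u\eta/\varphi(\eta u)$. The ratio $\varphi(\eta u)/\varphi(\eta)$ is increasing in $u$ and tends to $u$ as $\eta\to0$, so it converges uniformly on bounded intervals. It is at most $\max\{1,u\}$ by concavity. Therefore $\sup_ue^{-u}\varphi(\eta u)/\varphi(\eta)\to1/e$, and $G(\eta,\eta)\sim e/\log(1/\eta)$.

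*Large $\eta$.* Choose $u$ with $\varphi(u)=2/\eta$, so that $u\sim2/(\eta\log\eta)$, and put $v=\ln2-\rho u$. Since $\varphi(\rho u)\ge\rho\varphi(u)$, the cost is at most $\eta e^u$ for every $\rho\le1$. Hence $F(\eta)-\eta\le(2+o(1))/\log\eta$.

Conversely, fix $\rho\in(0,1)$ and let $(u,v)$ have cost $t\le\eta+2$. The first inequality in (13) forces $h(e^{-y})\to1$, so $e^y\to2$. The second then gives $u\ge(2-o(1))/(\eta\log\eta)$. Using the first again,
$$t\ge\eta\big(1+(1-\rho)u\big)\ge\eta+\frac{2(1-\rho)-o(1)}{\log\eta}.$$
Since $\rho$ can be arbitrarily small, the claim follows. ∎

## Appendix B: Proof of Lemma 5

Write $v=\lambda(\eta-\rho)$, so that $a=te^{-u-v}$. By monotonicity, it suffices to prove (8) for $\sigma\le\rho$. On the rectangle $[0,\rho]\times[0,\eta-\rho]$, the left side of (8) is concave and the right side is linear. It therefore suffices to check the corners:
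$$a\varphi(\rho u)\ge\rho,\qquad a\varphi(\rho u+v)\ge\eta,\qquad a\varphi(v)\ge\eta-\rho. \tag{14}$$

Put $u_0=\ln(F(\eta)/\eta)$, which is positive by Proposition 1. Choose $\rho_0\in(0,\min\{1,\eta\})$ so that $\varphi(\rho u_0)\ge2\rho/\eta$ for all $\rho\in[0,\rho_0]$.

*Case $\rho<\rho_0$.* Take $u=u_0$ and $v=\ln2$. Then $a\ge\eta/2$ and $a\varphi(v)\ge\eta$, so (14) holds. Moreover, $au\ge\eta u_0/2$.

*Case $\rho\ge\rho_0$.* Since $t>G(\rho,\eta)$, some $(u,v)$ satisfies the first two inequalities in (14). Decrease $u$ and increase $v$, keeping $\rho u+v$ fixed. This does not decrease $a$, so the second inequality persists. Stop when the first becomes an equality. The third then follows from subadditivity:
$$a\varphi(v)\ge a\varphi(\rho u+v)-a\varphi(\rho u)\ge\eta-\rho.$$
If $\rho<\eta$, then $v>0$, and we put $\lambda=v/(\eta-\rho)$. If $\rho=\eta$, we replace $v$ by $0$, which preserves (14), and put $\lambda=1$.

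Finally, let $x=\rho u$ and define $x_0>0$ by $\varphi(x_0)=\rho_0/(\eta+2)$. Since $a\le t\le\eta+2$, the first inequality in (14) gives $x\ge x_0$ and
$$au\ge\frac{x}{\varphi(x)}\ge\frac{x_0}{\varphi(x_0)}.$$
The lemma holds with $c_0=\min\{\eta u_0/2,\;x_0/\varphi(x_0)\}$. ∎
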